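# A Universal Covering Lemma for Multiterminal Source Coding with Stochastic Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covering lemma for a Markov chain $U-V-W$ replaces $W$ by a function of $V$ of rate $\overline I(\mathbf V;\mathbf W)$, chosen with knowledge of $U$. We ask whether the encoder can be chosen before $U$, with no randomness shared with the decoder. For memoryless pairs, a deterministic encoder then needs the entropy of the minimal sufficient statistic of $V$ for $W$. With private randomness, any rate above $\overline I(\mathbf V;\mathbf W)$ preserves the spectral mutual information rates with every $U$ at once, for general sources whose input alphabet grows at most exponentially. An extra rate $\kappa$ also preserves the least average distortion under every $[0,1]$-valued distortion measure with at most $e^{n\kappa}$ reproduction points. For every nondegenerate memoryless pair, this extra cost is exact to first order as $\kappa\to0$. As an application, we obtain a general formula for two-terminal coding over an arbitrary class of correlations with fixed marginals and of bounded separable distortion measures, known only to the decoder.

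## 1. Introduction

In multiterminal source coding, several encoders describe correlated sources without communicating, and one decoder forms an estimate from all the descriptions. The theorems of Slepian and Wolf [1] and Wyner and Ziv [2], and the Berger–Tung inner bound [3], treat memoryless sources. Their counterparts for general sources are due to Miyake and Kanaya [4], Iwata and Muramatsu [5], and Yang and Qiu [6]. The lossy results rest on a covering lemma for a Markov chain $U-V-W$. Here $V$ is the input of one encoder, $W$ is the output of its test channel, and $U$ is the rest of the system. Yang and Qiu show that covering need not increase an average distortion or decrease the spectral mutual information between the terminals [6, Lemmas 2 and 3]. The second property is what permits binning.

The covering rate $\overline I(\mathbf V;\mathbf W)$ does not involve $U$, but the covering function does. Can one encoder of this rate serve every $U$?

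With common randomness it can, by channel simulation [7], [8], and the encoders of Li and Anantharam [9] likewise ignore the correlation. Without common randomness, simulating a memoryless channel costs Wyner's common information [8], [10], which is usually larger than the mutual information. For lossless coding, Bauwens and Zimand [11], following Muchnik [12], constructed privately randomized encoders that serve all correlations. Watanabe and Kuzuoka [13] treat lossy coding for a class of side-information channels unknown to the decoder as well, with a memoryless source and a fixed distortion measure. We know of no earlier result that serves every $U$ at the covering rate, for a general test channel, without common randomness.

In this paper, we show that private randomness is enough. Section 2 proves a universal covering lemma for general sources with at most exponentially large input alphabets. Section 3 shows, for memoryless pairs, that the randomness is needed and that the lemma's charge for large reproduction alphabets is tight to first order, except in a degenerate case. For example, take a uniform bit and a binary symmetric test channel with crossover probability $0.1$. To lose no information about any $U$, a deterministic encoder needs $1$ bit per letter. Channel simulation without common randomness uses $0.87$ bit, whereas the optimal rate with private randomness is $0.53$ bit. Section 4 applies the lemma to two terminals. Throughout, only the encoders are universal: the decoder knows the joint law and the distortion measure.

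## 2. Covering Lemma

All alphabets are finite, letters of probability zero are discarded, and logarithms are natural. We write $[M]=\{1,\dots,M\}$, $h$ for the binary entropy function, and $i(A;B)=\ln\frac{P_{AB}(A,B)}{P_A(A)P_B(B)}$. For sequences $\mathbf A=\{A_n\}$ and $\mathbf B=\{B_n\}$, the limits superior and inferior in probability of $\frac1n i(A_n;B_n)$ are $\overline I(\mathbf A;\mathbf B)$ and $\underline I(\mathbf A;\mathbf B)$. The spectral sup-entropy rates $\overline H$ are defined similarly [14].

We shall use $\underline I\ge0$ and the following elementary bound. If $A$ takes at most $M$ values, then
$$\Pr\{P_{A|B}(A|B)<e^{-\lambda}/M\}\le e^{-\lambda}.\tag{1}$$
In particular, $\overline I(\mathbf A;\mathbf B)\le\overline H(\mathbf A)\le\limsup\frac1n\ln M_n$ when $A_n$ takes at most $M_n$ values.

We begin with the lemma of Yang and Qiu.

**Lemma 1** (Lemma 2 in [6]). *Let $U_n-V_n-W_n$ be Markov chains. Fix sets $B_n$ with $\Pr\{(U_n,W_n)\in B_n\}\to1$, uniformly bounded functions $d_n\ge0$, and $\gamma>0$. There are random functions $f_n:\mathcal V_n\to\mathcal W_n$, each with at most $\lceil e^{n(\overline I(\mathbf V;\mathbf W)+\gamma)}\rceil$ values, such that*
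$$\Pr\{(U_n,f_n(V_n))\in B_n\}\to1,\qquad \limsup_{n\to\infty}\big(E\,d_n(U_n,f_n(V_n))-E\,d_n(U_n,W_n)\big)\le0 .$$

A *stochastic encoder* is a fixed channel from $\mathcal V_n$ to $[M_n]$. Its randomness is independent of everything else and is unknown to the decoder. We write $F_n$ for both the encoder and its output. A random variable is *attached to* $V_n$ if it is conditionally independent of $(W_n,F_n)$ given $V_n$.

For an observation $O$ and a distortion measure $d:\mathcal U\times\mathcal A\to[0,1]$ with reproduction alphabet $\mathcal A$, put
$$D_d(U|O)=\min_\psi E\,d(U,\psi(O)).$$
Randomizing $\psi$ does not change this minimum.

**Lemma 2** (Universal covering lemma). *Let $(\mathbf V,\mathbf W)$ be a pair of general sources with $\ln|\mathcal V_n|=O(n)$, and let $\kappa\ge0$, $\gamma>0$. There are stochastic encoders $F_n$ with*
$$M_n=\big\lceil e^{n(\overline I(\mathbf V;\mathbf W)+\kappa+\gamma)}\big\rceil$$
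*outputs, and numbers $\epsilon_n\to0$, with the following property. For every sequence of pairs $(U_n,S_n)$ attached to $V_n$, and every $d_n:\mathcal U_n\times\mathcal A_n\to[0,1]$ with $|\mathcal A_n|\le e^{n\kappa}$,*
$$\underline I(\mathbf U;\mathbf F)=\underline I(\mathbf U;\mathbf W),\qquad \overline I(\mathbf U;\mathbf F)=\overline I(\mathbf U;\mathbf W),\tag{2}$$
$$|I(U_n;F_n|S_n)-I(U_n;W_n|S_n)|\le n\epsilon_n,\tag{3}$$
$$|D_{d_n}(U_n|F_n,S_n)-D_{d_n}(U_n|W_n,S_n)|\le\epsilon_n.\tag{4}$$
*If $(\mathbf V,\mathbf W)$ is stationary and memoryless, $\epsilon_n$ decays exponentially.*

The proof needs one codebook that represents the test channel for all input distributions at once. The next lemma supplies it.

**Lemma 3.** *Let $K$ be a channel from $\mathcal V$ to $\mathcal Y$, and let $Q$ be a positive distribution on $\mathcal Y$ with $r_v(y):=K(y|v)/Q(y)\le L$ for all $v,y$. For a distribution $P$ on $\mathcal V$ and a function $c:\mathcal V\times[k]\to[0,1]$, put*
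$$g_{P,c}(y)=\max_{a\in[k]}\sum_vP(v)c(v,a)r_v(y).$$
*Let $\Lambda=k+\ln|\mathcal V|$ and $M\ge\max\{3,L\Lambda\}$. There are $y_1,\dots,y_M\in\mathcal Y$ such that, for all $P$, $c$ and $t\ge0$,*
$$\Big|\frac1M\sum_{m=1}^M\big(g_{P,c}(y_m)-t\big)_+-E_Q\big(g_{P,c}-t\big)_+\Big|\le\varepsilon:=C(\ln M)^2\sqrt{\frac{L\Lambda}{M}},\tag{5}$$
*where $C\ge1$ is an absolute constant.*

*Proof:* Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. We use two standard facts [15]. First, independent random vectors $\xi_i$ in a normed space satisfy
$$E\Big\|\sum_i(\xi_i-E\xi_i)\Big\|^p\le2^pE\Big\|\sum_i\sigma_i\xi_i\Big\|^p,\qquad p=1,2.\tag{6}$$
Second, vectors $x_1,\dots,x_J$ of Euclidean norm at most $\rho$ satisfy
$$E\max_j\langle\sigma,x_j\rangle^2\le4\rho^2\ln(2J).\tag{7}$$
The latter follows from $E\exp(\langle\sigma,x_j\rangle^2/4\rho^2)\le\sqrt2$ and Jensen's inequality.

Draw $Y_1,\dots,Y_M$ independently from $Q$. Since $g_{P,c}\le L\le M$, restricting $t$ to $\{0,1/M,2/M,\dots,M\}$ changes the largest deviation in (5) by at most $2/M$.

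Let $\Omega=\mathcal V\times\{0,1\}^k$, so that $\ln|\Omega|\le\Lambda$. For a distribution $\pi$ on $\Omega$, define
$$f_\pi(y)=E_{(v,b)\sim\pi}[r_v(y)\,b]\in\mathbb R^k,\qquad x(\pi,t)=\big((\|f_\pi(Y_m)\|_\infty-t)_+\big)_{m=1}^M .$$
Each $g_{P,c}$ equals $\|f_\pi\|_\infty$ for some $\pi$: take $v\sim P$ and let $b_a$ have conditional mean $c(v,a)$. By (6), the expectation of the largest deviation in (5) is at most
$$\frac2M+\frac2M\,E\sup_{\pi,t}|\langle\sigma,x(\pi,t)\rangle|,\tag{8}$$
where $t$ ranges over the $M^2+1$ grid points.

Condition on $Y_1,\dots,Y_M$, and put
$$B=\max_v\sum_mr_v(Y_m)^2,\qquad \rho(\pi,\pi')^2=\sum_m\|f_\pi(Y_m)-f_{\pi'}(Y_m)\|_\infty^2 .$$
Then $\|x(\pi,t)-x(\pi',t)\|_2\le\rho(\pi,\pi')$. Let $\hat\pi$ be the empirical distribution of $N$ independent samples $(v_i,b_i)$ from $\pi$. Applying (6) and (7) for each $m$ gives
$$E\,\rho(\pi,\hat\pi)^2\le\frac{16\ln(2k)}{N^2}\sum_{i=1}^NE\sum_mr_{v_i}(Y_m)^2\le\frac{16B\ln(2k)}N .$$
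Hence, for each $\pi$ and $j\ge0$, some empirical distribution $\pi_j$ of $2^j$ points satisfies $\rho(\pi,\pi_j)\le4\sqrt{2^{-j}B\ln(2k)}$.

With $J=\lceil\log_2M\rceil$, write
$$x(\pi,t)=x(\pi_0,t)+\sum_{j=1}^J\big[x(\pi_j,t)-x(\pi_{j-1},t)\big]+\big[x(\pi,t)-x(\pi_J,t)\big].$$
Since $\pi_0$ is a point mass, $\|x(\pi_0,t)\|_2\le\sqrt B$. Thus, for $0\le j\le J$, the $j$-th term has norm at most $10\sqrt{2^{-j}B\ln(2k)}$. As $(\pi,t)$ varies, it takes at most $(M^2+1)\exp(2^{j+1}\Lambda)$ values. By (7) and $k\le M$, its contribution to the expected supremum is at most
$$20\sqrt{B\ln(2k)\big(\ln(2M^2+2)+2\Lambda\big)}=O\big(\sqrt{B\Lambda}\,\ln M\big).$$
The last term contributes at most $4\sqrt{B\ln(2k)}$, by the Cauchy–Schwarz inequality. So the conditional expectation of the supremum in (8) is $O(\sqrt{B\Lambda}(\ln M)^2)$.

It remains to bound $B$. Since $0\le r_v\le L$ and $E_Qr_v=1$, we have $E_Qe^{r_v/L}\le e^{2/L}$. By Jensen's inequality,
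$$EB\le L\,E\max_v\sum_mr_v(Y_m)\le L(L\ln|\mathcal V|+2M)\le3LM .$$
Therefore (8) is $O((\ln M)^2\sqrt{L\Lambda/M})$, and some realization satisfies (5). ∎

*Proof of Lemma 2:* We drop the index $n$ where possible. By (1), $\overline I=\overline I(\mathbf V;\mathbf W)$ is finite. Let $Y=W$ if $i(V;W)\le n(\overline I+\gamma/2)$, and let $Y$ be a new symbol $\bot$ otherwise. Then $\delta_n=\Pr\{Y=\bot\}\to0$, exponentially fast in the memoryless case.

Let $K=P_{Y|V}$. Define $Q$ by $Q(w)=P_W(w)/2$ and $Q(\bot)=1/2$. For large $n$, Lemma 3 applies with
$$L=2e^{n(\overline I+\gamma/2)},\qquad k=\lfloor e^{n\kappa}\rfloor,\qquad M=M_n,$$
and gives $\varepsilon=O(n^{5/2}e^{-n\gamma/4})$. We may assume $\varepsilon\le1/2$.

Put $z_v=\frac1M\sum_mr_v(y_m)$. Taking $P$ to be a point mass, $c\equiv1$ and $t=0$ in (5) shows that $|z_v-1|\le\varepsilon$. Define the encoder by
$$F(m|v)=\frac{r_v(y_m)}{Mz_v}.\tag{9}$$
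Write $g_P=\sum_vP(v)r_v$, and let $PF$ and $PK$ be the output distributions for the input distribution $P$. Then
$$(1-\varepsilon)\,PF(m)\le g_P(y_m)/M\le(1+\varepsilon)\,PF(m).\tag{10}$$

First, we prove (4). Fix a value $s$ of $S$. Take $P=P_{V|S=s}$ and $c(v,a)=1-E[d(U,a)|V=v,S=s]$, repeating a reproduction point if there are fewer than $k$. Given $S=s$, the largest expectation of $1-d$ attainable from $Y$ is $E_Q\,g_{P,c}$. From $F$ it is
$$\sum_m\max_a\sum_vP(v)c(v,a)F(m|v).$$
This number is at most $1$, so by (9) it is within $\varepsilon$ of $\frac1M\sum_mg_{P,c}(y_m)$. By (5), the two optima differ by at most $2\varepsilon$. Average over $s$ and use $\Pr\{Y\ne W\}=\delta_n$. The left side of (4) is then at most $2\varepsilon+\delta_n$.

Second, we prove (3). For $0\le x\le M$, direct integration gives
$$x\ln x=\int_{1/M}^M\frac{(x-t)_+}{t}\,dt+(1-\ln M)x-\frac1M+e(x),\qquad0\le e(x)\le\frac1M .$$
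By (5), $\frac1M\sum_mg_P(y_m)\ln g_P(y_m)$ is therefore within $O(\varepsilon\ln M)$ of $E_Q[g_P\ln g_P]=\mathrm{KL}(PK\|Q)$.

Put $g'_m=M\cdot PF(m)$. These numbers have mean $1$ and satisfy $\frac1M\sum_mg'_m|\ln g'_m|\le\ln M+1$. By (10), replacing $g_P(y_m)$ with $g'_m$ costs a further $O(\varepsilon\ln M)$. Thus, with $\nu$ uniform on $[M]$,
$$|\mathrm{KL}(PF\|\nu)-\mathrm{KL}(PK\|Q)|=O(\varepsilon\ln M)$$
uniformly in $P$. Now
$$I(U;F|S)=E\,\mathrm{KL}(P_{V|U,S}F\|\nu)-E\,\mathrm{KL}(P_{V|S}F\|\nu),$$
and $I(U;Y|S)$ has the same form with $K$ and $Q$. The two therefore differ by $O(\varepsilon\ln M)$. Moreover,
$$I(U;Y|S)-I(U;W|S)\le H(Y|W)\le h(\delta_n),$$
$$I(U;W|S)-I(U;Y|S)\le I(V;W|Y,S)\le\delta_n\ln|\mathcal V_n|.$$
None of these bounds depends on $(U,S,d)$. This proves (3) and (4), with $\epsilon_n$ as claimed.

Third, we prove (2). Put $g_u=g_{P_{V|U=u}}$, $G=g_U(Y)$ and $G'=g_U(y_F)$. On the event $Y\ne\bot$,
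$$\ln G-i(U;W)=\ln2+\ln\frac{P_{UY}(U,W)}{P_{UW}(U,W)} .$$
The last ratio is at most $1$. The probability that $Y\neq\bot$ and the ratio is below $e^{-\lambda}$ is at most $e^{-\lambda}$. Hence $\ln G-i(U;W)$ is bounded in probability.

By (10), $\ln G'-i(U;F)$ is within $\ln2$ of $\ln(MP_F(F))$. Since $g_{P_V}=P_Y/Q\le2$, (10) gives $MP_F\le4$. Together with (1), this shows that $\ln G'-i(U;F)$ is also bounded in probability.

It remains to compare $G$ and $G'$. For $t>0$,
$$E(1-t/G)_+=\sum_uP_U(u)\,E_Q(g_u-t)_+ .$$
By (10), $E(1-t/G')_+$ is within $\varepsilon$ of $\sum_uP_U(u)\frac1M\sum_m(g_u(y_m)-t)_+$. By (5), the two expectations differ by at most $2\varepsilon$. Since
$$1\{x>te^\lambda\}-e^{-\lambda}\le(1-t/x)_+\le1\{x>t\},$$
we obtain
$$\Pr\{G>te^\lambda\}\le\Pr\{G'>t\}+e^{-\lambda}+2\varepsilon,$$
and the same holds with $G$ and $G'$ exchanged. Taking $\lambda=\sqrt n$ shows that $\frac1n\ln G$ and $\frac1n\ln G'$ have the same limits superior and inferior in probability. This proves (2). ∎

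**Remark 1.** The rate $\overline I(\mathbf V;\mathbf W)$ is optimal for (2). Indeed, $U_n=V_n$ gives $\overline I(\mathbf V;\mathbf W)=\overline I(\mathbf V;\mathbf F)\le\limsup\frac1n\ln M_n$. Property (3) says that $F_n$ and $W_n$ are approximately equivalent in the less noisy order of Körner and Marton [16]. For memoryless pairs, the error vanishes even without normalization. Property (4) is a comparison by $k$-decision problems in the sense of Blackwell [17] and Torgersen [18].

**Remark 2.** The encoder (9) is the likelihood encoder [8], [19]. The contribution here is the guarantee that one codebook serves all $U_n$, $S_n$ and $d_n$. Lemma 3 combines Maurey's empirical method with chaining, as Rudelson and Vershynin do in [20]. Related sampling bounds occur in the approximation of zonoids [21] and in the vector contraction inequality of Foster and Rakhlin [22].

## 3. Optimality of the Covering Lemma

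In this section the pair $(V,W)$ is stationary and memoryless. We write $V^n,W^n$ for the blocks and $V_i,W_i$ for their letters.

We first determine the cost of a deterministic encoder. Let $T=P_{W|V}(\cdot|V)$, the minimal sufficient statistic of $V$ for $W$. If the channel has distinct rows, then $H(T)=H(V)$.

**Proposition 1.** *Let $f_n$ be functions on $\mathcal V^n$ with $\limsup\frac1n\ln|f_n(\mathcal V^n)|<H(T)$. There are $U_n$ attached to $V^n$ such that $U_n$ is independent of $f_n(V^n)$ and $\underline I(\mathbf U;\mathbf W)>0$. At every rate above $H(T)$, there are functions $f_n$ with $\underline I(\mathbf U;\mathbf f(\mathbf V))\ge\underline I(\mathbf U;\mathbf W)$ for every attached $\mathbf U$.*

*Proof:* For the second claim, encode $T^n$ with vanishing error probability and pass the decoded sequence through the channel. The output and $U_n$ have a joint law within $o(1)$ of $P_{U_nW^n}$ in total variation. Such a perturbation changes the joint and marginal log-likelihoods by $o(1)$ in probability, so it leaves $\underline I$ unchanged. The data processing inequality for $\underline I$ [23] gives the claim.

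For the first claim, choose $\alpha:\mathcal W\to[0,1]$ so that $E[\alpha(W)|V=v]$ takes different values on different rows. Any $\alpha$ outside finitely many hyperplanes will do. Identify $T$ with $E[\alpha(W)|V]\in[0,1]$, and let $\Delta>0$ be the smallest gap between its values.

Put $F=f_n(V^n)$, and take $R<H(T)$ such that $F$ has at most $e^{nR}$ values for large $n$. Let $\beta=\min\{1/2,(H(T)-R)/4\}$. Generate $U_n=(\sigma_1,\dots,\sigma_n)\in\{\pm1\}^n$ recursively by
$$\bar T_i=E[T_i|F,\sigma^{i-1}],\qquad e_i=T_i-\bar T_i,\qquad \Pr\{\sigma_i=\pm1|V^n,\sigma^{i-1}\}=\frac{1\pm\beta e_i}2 .$$
This defines a channel from $V^n$, because $F$ is a function of $V^n$. Since $E[e_i|F,\sigma^{i-1}]=0$, the vector $U_n$ is uniform and independent of $F$.

We claim that $\Pr\{\sum_ie_i^2<cn\}\to0$ for some $c>0$. Let $\hat T_i$ be the value of $T$ nearest to $\bar T_i$. It is a function of $(F,U_n)$. On the event in question, $T^n$ lies within Hamming distance $4cn/\Delta^2$ of $\hat T^n$. Choose $c$ so that balls of this radius have at most $e^{n\beta}$ points. Then $T^n$ lies in a set $B_{U_n}$, where each $B_u$ has at most $e^{n(R+\beta)}$ points. Since $\Pr\{U_n=u|V^n\}\le2^{-n}e^{n\beta}$,
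$$\Pr\{T^n\in B_{U_n},\ P_{T^n}(T^n)\le e^{-n(H(T)-\beta)}\}\le e^{n(R-H(T)+3\beta)}\le e^{-n\beta}.$$
The law of large numbers now proves the claim.

Next, write
$$\sum_i\sigma_i\alpha(W_i)=\sum_i\sigma_i(\alpha(W_i)-T_i)+\sum_i\sigma_i\bar T_i+\sum_i(\sigma_ie_i-\beta e_i^2)+\beta\sum_ie_i^2 .$$
Given $(V^n,U_n)$, the first sum on the right has independent centered terms. The second is a martingale for the filtration of $(F,\sigma^i)$, and the third for that of $(V^n,\sigma^i)$. All terms are bounded, so these three sums have mean zero and variance $O(n)$.

With $\theta=\beta c/2$, the event $\sum_i\sigma_i\alpha(W_i)\ge\theta n$ therefore has probability tending to $1$. Under $P_{U_n}\times P_{W^n}$, its probability is at most $e^{-n\theta^2/2}$ by Hoeffding's inequality. Hence
$$\Pr\{i(U_n;W^n)\le n\theta^2/4\}\le o(1)+e^{n\theta^2/4}e^{-n\theta^2/2}\to0 .\qquad∎$$

**Remark 3.** Each step of this construction is a small perturbation that is invisible to one variable and visible to another, as in the study of perfect privacy [24]. An arbitrarily small rate of encoder noise defeats it. For $\kappa=0$, (3) with $U_n=V^n$ gives $H(F_n|V^n)\le n\gamma+o(1)$.

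We turn to the term $\kappa$ in Lemma 2. For $\kappa>0$, let $R(\kappa)$ be the infimum of $\limsup\frac1n\ln M_n$ over sequences of stochastic encoders satisfying
$$\eta_n:=\sup_d\big[D_d(V^n|F_n)-D_d(V^n|W^n)\big]\to0 .\tag{11}$$
The supremum is over all $d:\mathcal V^n\times\mathcal A\to[0,1]$ with $|\mathcal A|\le e^{n\kappa}$. Call $(V,W)$ *degenerate* if the posterior $P_{V|W}(\cdot|W)$ is almost surely a function of $V$.

**Proposition 2.** *For every $\kappa>0$, $I(V;W)\le R(\kappa)\le I(V;W)+\kappa$. If $(V,W)$ is degenerate, then $R(\kappa)=I(V;W)$. Otherwise*
$$\lim_{\kappa\downarrow0}\frac{R(\kappa)-I(V;W)}{\kappa}=1 .$$

*Proof:* Put $I=I(V;W)$. The upper bound follows from Lemma 2.

Let $F=F_n$ satisfy (11), and let $A$ be a function of $W^n$ with at most $e^{n\kappa}$ values. We use the standard randomization argument [18]. Minimizing over randomized decoders $F\mapsto\hat A$, the minimax theorem gives
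$$\min_{\hat A}\|P_{V^n\hat A}-P_{V^nA}\|_{\mathrm{TV}}=\max_d\big[D_d(V^n|F)-E\,d(V^n,A)\big]\le\eta_n .\tag{12}$$
Taking $A=W_i$ gives $I(V_i;F)\ge I-o(1)$ uniformly in $i$. Hence
$$\ln M_n\ge I(V^n;F)\ge nI-o(n),\tag{13}$$
which is the lower bound.

In the degenerate case, the posterior is a function of $V$ with entropy $I$. The sequence of posteriors is a sufficient statistic of $W^n$ for $V^n$, so an almost lossless code for it satisfies (11).

Now suppose that the pair is not degenerate. There are $v_0,w_1,w_2$ such that $P_{VW}(v_0,w_1)$ and $P_{VW}(v_0,w_2)$ are positive and $w_1,w_2$ have different posteriors. Distinct probability vectors are linearly independent. Hence some $\varphi:\mathcal V\to[-1,1]$ makes $\chi(w)=E[\varphi(V)|W=w]$ positive at $w_1$ and negative at $w_2$. After a small perturbation, $\chi$ vanishes nowhere.

Fix $b$, and cut $(V^n,W^n)$ into $N=\lfloor n/b\rfloor$ blocks $(X_j,Y_j)$ of length $b$. With products taken over the letters of block $j$, put
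$$\ell(X_j)=\prod_i\varphi(V_i),\qquad \xi(Y_j)=E[\ell(X_j)|Y_j]=\prod_i\chi(W_i),\qquad A_j=\operatorname{sgn}\xi(Y_j).$$
Let $\mu=\min|\xi|\in(0,1]$ and $H_b=H(A_1|X_1)$. We have
$$E[A_1|X_1]=\prod_iE[\operatorname{sgn}\chi(W_i)|V_i],$$
and each factor with $V_i=v_0$ is a fixed number of modulus below $1$. Thus $H_b\to\ln2$ as $b\to\infty$.

Take $\kappa$ so small that $\sqrt{2b\kappa}<\mu/2$, and take $x$ with $R(\kappa)-I<x\le2\kappa$. Choose encoders satisfying (11) with $\ln M_n\le n(I+x)$ for large $n$. Let $q=\lfloor n\kappa/\ln2\rfloor$, which is at most $N$ for large $n$. Form $\lfloor N/q\rfloor$ disjoint groups of $q$ blocks. They contain at least $N/2$ blocks in total.

Apply (12) to each $Y_j$, and to $A_\Gamma=(A_j)_{j\in\Gamma}$ for each group $\Gamma$. This gives $\hat Y_j$ and $\hat A_\Gamma$. We run these decoders independently given $F$. All $o(1)$ terms below are uniform in $j$ and $\Gamma$.

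We first show that $\hat A_j$ is nearly determined by $F$. Put
$$\Delta_j=I(X_j;F|\hat Y_j)=I(X_j;F)-bI+o(1).$$
The $X_j$ are independent, so $\sum_j\Delta_j\le nx+o(n)$. Since $\Delta_j\ge0$, their average over the grouped blocks is at most $4b\kappa+o(1)$.

Let $p_j=\Pr\{\hat A_j\ne\operatorname{sgn}\xi(\hat Y_j)\}$. Then
$$\begin{aligned}2\mu p_j&\le E|\xi(\hat Y_j)|-E[\hat A_j\xi(\hat Y_j)]\\&\overset{(a)}=E\Big[\hat A_j\big(\ell(X_j)-E[\ell(X_j)|\hat Y_j]\big)\Big]+o(1)\\&\overset{(b)}\le\sqrt{2\Delta_j}+o(1).\end{aligned}$$
Here (a) uses two consequences of (12). Both $E|\xi(\hat Y_j)|$ and $E[\hat A_j\ell(X_j)]$ equal $E|\xi(Y_j)|+o(1)$, and $E[\ell(X_j)|\hat Y_j]=\xi(\hat Y_j)+o(1)$. Step (b) is Pinsker's inequality together with $I(X_j;\hat A_j|\hat Y_j)\le\Delta_j$.

The average of $p_j$ is thus at most $\sqrt{2b\kappa}/\mu+o(1)$. By conditional independence and Fano's inequality,
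$$H(\hat A_j|F)=H(\hat A_j|F,\hat Y_j)\le h(p_j).$$

It follows that the message must carry the randomness of $A_\Gamma$. For each group,
$$\begin{aligned}n(I+x)&\ge I(F;V^n)+H(\hat A_\Gamma|V^n)-H(\hat A_\Gamma|F)\\&\ge nI+qH_b-\sum_{j\in\Gamma}h(p_j)-o(n).\end{aligned}$$
The second line uses (13), (12), the continuity of entropy on alphabets of size $e^{O(n)}$, and $H(A_\Gamma|V^n)=qH_b$.

Average over the groups and use the concavity of $h$. Letting $n\to\infty$ and then $x\downarrow R(\kappa)-I$, we get
$$\frac{R(\kappa)-I}{\kappa}\ge\frac{H_b-h(\sqrt{2b\kappa}/\mu)}{\ln2}.$$
Finally, let $\kappa\downarrow0$ and then $b\to\infty$. ∎

**Remark 4.** For $\kappa\ge\ln|\mathcal W|$, (12) with $A=W^n$ shows that (11) is equivalent to channel simulation without common randomness. Then $R(\kappa)$ is Wyner's common information $\min_{V-J-W}I(V,W;J)$ [8]. So, for a nondegenerate pair, $R(\kappa)$ leaves the mutual information with slope one and ends at the common information. We do not determine the curve in between.

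## 4. Multiterminal Source Coding

We now consider two encoders that know neither the correlation of their sources nor the distortion measure. Fix general sources $\mathbf X_m=\{X_m^n\}$, $m=1,2$, where $X_m^n$ takes values in $\mathcal X_m^n$. Only these two marginals are given. A *scenario* consists of three items:

1. A sequence of joint laws of $(U_n,X_1^n,X_2^n)$ with the given marginals. The variable $U_n$ may be $(X_1^n,X_2^n)$ itself or a hidden source.
2. A bounded separable distortion measure
$$d_n(u,y^n)=\frac1n\sum_{i=1}^nd_{n,i}(u,y_i),\qquad0\le d_{n,i}\le1,\tag{14}$$
where the $y_i$ lie in a finite alphabet $\mathcal Y$ that may depend on the scenario but not on $n$.
3. A distortion level $D$.

After scaling, (14) includes every additive distortion measure on finite alphabets.

Let $\Theta$ be an arbitrary set of scenarios, possibly uncountable. A pair $(R_1,R_2)$ of nonnegative rates is *$\Theta$-achievable* if there are stochastic encoders $\phi_n^{(m)}$ from $\mathcal X_m^n$ to $[M_n^{(m)}]$, with independent randomness, such that $\limsup\frac1n\ln M_n^{(m)}\le R_m$ and
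$$\limsup_{n\to\infty}D_{d_n}(U_n|\phi_n^{(1)},\phi_n^{(2)})\le D$$
in every scenario of $\Theta$.

**Theorem 1.** *Consider the following condition on $(R_1,R_2)$. There are test channels $P_{Z_n^{(1)}|X_1^n}$ and $P_{Z_n^{(2)}|X_2^n}$, acting independently and common to all scenarios, such that in every scenario of $\Theta$,*
$$\limsup_{n\to\infty}D_{d_n}(U_n|Z_n^{(1)},Z_n^{(2)})\le D$$
*and*
$$\begin{aligned}R_1&\ge\overline I(\mathbf X_1;\mathbf Z^{(1)})-\underline I(\mathbf Z^{(1)};\mathbf Z^{(2)}),\\R_2&\ge\overline I(\mathbf X_2;\mathbf Z^{(2)})-\underline I(\mathbf Z^{(1)};\mathbf Z^{(2)}),\\R_1+R_2&\ge\overline I(\mathbf X_1;\mathbf Z^{(1)})+\overline I(\mathbf X_2;\mathbf Z^{(2)})-\underline I(\mathbf Z^{(1)};\mathbf Z^{(2)}).\end{aligned}\tag{15}$$
*Every $\Theta$-achievable pair satisfies the condition. Conversely, if the condition holds, then $(R_1+\gamma,R_2+\gamma)$ is $\Theta$-achievable for every $\gamma>0$.*

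*Encoder $m$ can be built from its own source, its own test channel, $R_m$ and $\gamma$, without reference to $\Theta$. In every scenario satisfying (15), these encoders also give*
$$I(U_n;\phi_n^{(1)},\phi_n^{(2)})\ge I(U_n;Z_n^{(1)},Z_n^{(2)})-o(n).$$

**Remark 5.** The inequalities (15) are those of [6, Theorem 1], which treats one known joint source and one known distortion measure. As there, the formula is not single-letter and necessity is immediate. The content of Theorem 1 is that, once the test channels are fixed, one pair of encoders achieves what they promise in all scenarios together. The theorem of [6] allows nonseparable distortion measures. Proposition 2 shows that encoders built from the test channels alone cannot in general serve all such measures at these rates, even with one terminal.

The proof uses the following universal counterpart of [6, Lemma 3].

**Lemma 4.** *For any test channels and any $\gamma>0$, there are stochastic encoders $F_n^{(m)}$ with $\lceil e^{n(\overline I(\mathbf X_m;\mathbf Z^{(m)})+\gamma)}\rceil$ outputs, each depending only on $\gamma$ and the law of $(\mathbf X_m,\mathbf Z^{(m)})$, such that in every scenario*
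$$\underline I(\mathbf F^{(1)};\mathbf F^{(2)})=\underline I(\mathbf Z^{(1)};\mathbf Z^{(2)}),$$
$$D_{d_n}(U_n|F_n^{(1)},F_n^{(2)})=D_{d_n}(U_n|Z_n^{(1)},Z_n^{(2)})+o(1),$$
$$I(U_n;F_n^{(1)},F_n^{(2)})=I(U_n;Z_n^{(1)},Z_n^{(2)})+o(n).$$

*Proof:* Apply Lemma 2 to each $(\mathbf X_m,\mathbf Z^{(m)})$, with both of its parameters equal to $\gamma/2$. In any scenario, $(U_n,Z_n^{(2)})$ is attached to $X_1^n$, and $(U_n,F_n^{(1)})$ is attached to $X_2^n$. We may therefore replace $Z_n^{(1)}$ by $F_n^{(1)}$, and then $Z_n^{(2)}$ by $F_n^{(2)}$.

The first identity follows from (2), with the other terminal's output in the role of $U_n$. The third follows from (3) and the chain rule, with that output in the role of $S_n$. For the second, (14) gives
$$D_{d_n}(U_n|O)=\frac1n\sum_iD_{d_{n,i}}(U_n|O)$$
for any observation $O$. Since $|\mathcal Y|\le e^{n\gamma/2}$ for large $n$, (4) applies to every term with the same $\epsilon_n$. ∎

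*Proof of Theorem 1:* For necessity, let $Z_n^{(m)}$ be the output of $\phi_n^{(m)}$. Then $\overline I(\mathbf X_m;\mathbf Z^{(m)})\le R_m$ by (1), and $\underline I(\mathbf Z^{(1)};\mathbf Z^{(2)})\ge0$.

For sufficiency, we cover, bin, and cover again. Take $F_n^{(m)}$ from Lemma 4. We have
$$-\ln P(F_n^{(1)}|F_n^{(2)})=-\ln P(F_n^{(1)})-i(F_n^{(1)};F_n^{(2)}),$$
with analogous identities for the other conditional probability and for the joint probability. In every scenario satisfying (15), Lemma 4 and (1) therefore give
$$\overline H(\mathbf F^{(1)}|\mathbf F^{(2)})\le R_1+\gamma,\quad\overline H(\mathbf F^{(2)}|\mathbf F^{(1)})\le R_2+\gamma,\quad\overline H(\mathbf F^{(1)},\mathbf F^{(2)})\le R_1+R_2+2\gamma .$$

Let $\beta_n^{(m)}$ be a uniformly random function from the output alphabet of $F_n^{(m)}$ to $[\lceil e^{n(R_m+2\gamma)}\rceil]$. The two functions are independent of each other and of everything else. Define new test channels by
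$$\tilde Z_n^{(m)}=\big(\beta_n^{(m)},\ \beta_n^{(m)}(F_n^{(m)})\big).$$
They have finite alphabets and do not depend on the scenario.

The random binning argument of [4] recovers $(F_n^{(1)},F_n^{(2)})$ from $(\tilde Z_n^{(1)},\tilde Z_n^{(2)})$. The decoder seeks the unique pair in the indicated bins whose two conditional self-informations and joint self-information are at most
$$n(R_1+3\gamma/2),\qquad n(R_2+3\gamma/2),\qquad n(R_1+R_2+3\gamma),$$
respectively. By the union bound, its error probability is at most $o(1)+2e^{-n\gamma/2}+e^{-n\gamma}$. By the boundedness of $d_n$, Fano's inequality and Lemma 4,
$$D_{d_n}(U_n|\tilde Z_n^{(1)},\tilde Z_n^{(2)})\le D_{d_n}(U_n|Z_n^{(1)},Z_n^{(2)})+o(1),$$
$$I(U_n;\tilde Z_n^{(1)},\tilde Z_n^{(2)})\ge I(U_n;Z_n^{(1)},Z_n^{(2)})-o(n).$$

Since $\beta_n^{(m)}$ is independent of $X_m^n$, the density $i(X_m^n;\tilde Z_n^{(m)})$ is at most the self-information of the bin index given $\beta_n^{(m)}$. By (1),
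$$\overline I(\mathbf X_m;\tilde{\mathbf Z}^{(m)})\le R_m+2\gamma .$$
Lemma 4 places no bound on the size of the test channels' output alphabets, so it applies to $\tilde{\mathbf Z}^{(1)}$ and $\tilde{\mathbf Z}^{(2)}$. It yields stochastic encoders $\phi_n^{(m)}$ of rates at most $R_m+3\gamma$ that inherit the distortion and information bounds above. As $\gamma$ is arbitrary, the theorem follows. ∎

**Remark 6.** The second covering removes the shared randomness of the bins, in the spirit of Newman's theorem [25]. Newman's union bound fixes the decoder and ranges over the inputs. Here the decoder varies with the scenario, and Lemma 3 supplies the uniformity needed for that.
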